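\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Generalized Flips over $\F_2$:\\
Two Slices Are Easy, Three Are Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A generalized flip rewrites a group of summands of a matrix multiplication scheme that share a factor, and the best such rewrite is given by a matrix rank. We allow the factors to span a space of dimension $k$, so that the best rewrite is given by the rank of a tensor with $k$ slices. Our main result is that there is an absolute constant $\varepsilon>0$ such that over every field, including $\F_2$, approximating the rank of a $3\times n\times n$ tensor within a factor $1+\varepsilon$ is NP-hard. The proof rests on a rigidity theorem for almost invariant subspaces that holds in every characteristic. Three slices are necessary: we give a formula for the rank of a two-slice tensor over any finite field, computable in polynomial time when the field is fixed. Finally, we show that over $\F_2$ at most $5N^2$ ordinary flips turn any $N$-term decomposition with $k\le 2$ into an optimal one.
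\end{abstract}

\section{Introduction}
\label{sec:introduction}

Flip graph search improves a way of multiplying matrices by rewriting two of its summands at a time. Medley, Gokul, Luu, and Manolios~\cite{medley} introduced a larger move, the generalized flip, which rewrites many summands at once when they have the same first factor. They proved that the best such move leaves a number of summands equal to the rank of a matrix. They also found that the move seldom saves anything at larger matrix sizes. They asked whether optimal local reductions can be computed fast enough to help a search, and which generalized flips are short sequences of ordinary flips.

One way to obtain more reductions is to ask less of the summands. Instead of requiring their first factors to be equal, we require them to span a space of dimension at most $k$, and call $k$ the \emph{width}. The sum of such a group is a tensor with $k$ slices, and the best rewrite has as many summands as the rank of that tensor. Over $\F_2$ a group of width three has at most seven different first factors, so its rank is the minimum of a sum of seven matrix ranks. We show that this minimum is already hard to approximate, and that width two can be solved completely.

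The paper proves four results.
\begin{enumerate}
\item For an absolute constant $\varepsilon>0$ and every field, the rank of a tensor with three slices is NP-hard to approximate within a factor $1+\varepsilon$ (Theorem~\ref{thm:main}). Koiran~\cite[Section~1.5]{koiran} asked whether even exact computation is NP-hard for three or four slices.

\item There are explicit families of boundedly many $0/1$ matrices that preserve arbitrarily many coordinate blocks, and whose almost invariant subspaces are all close to sums of blocks (Theorem~\ref{thm:rigid}). The constants depend neither on the field nor on the number of blocks. This is what allows a bounded number of slices to encode a formula robustly.

\item Over $\F_2$, ordinary flips take any group of $N$ summands of width at most two to an optimal group in at most $5N^2$ steps (Theorem~\ref{thm:flips}). Flips can fail to reach an optimum at width three over $\F_2$, and at width two over every other field.

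\item The rank of a two-slice tensor over any finite field is given by an explicit formula in its Kronecker form (Theorem~\ref{thm:pencil}). The classical formula requires the field to be large.
\end{enumerate}

Notation is fixed in Section~\ref{sec:preliminaries}. Section~\ref{sec:rigidity} proves the rigidity theorem, and Section~\ref{sec:hardness} deduces the hardness theorem from it. Section~\ref{sec:two} treats width two. The proof of the rank formula is in Appendix~\ref{app:pencil}.

\section{Related Work}

Kauers and Moosbauer~\cite{km} defined flips and reductions. Arai, Ichikawa, and Hukushima~\cite{arai} added plus transitions, which lengthen a scheme. The connectivity theorems of~\cite{km,arai,medley,koyfman} all use paths that may pass through longer schemes. Chen and Kauers~\cite{ck} avoided this for polynomial multiplication over large fields, where flips and reductions lead from the standard decomposition to an optimal one. Theorem~\ref{thm:flips} applies to every starting decomposition of width two.

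H\aa stad~\cite{hastad} proved that tensor rank is NP-hard. Shitov~\cite{shitov} and Schaefer and \v{S}tefankovi\v{c}~\cite{ss} showed that it is equivalent to solving polynomial equations. Swernofsky~\cite{swernofsky} and Bl\"aser, Ikenmeyer, Jindal, and Lysikov~\cite{bijl} proved that it is NP-hard to approximate within some constant factor. In these reductions all three dimensions grow. Like H\aa stad and Shitov, we adjoin rank-one slices in order to turn rank into a completion problem.

For two slices, Grigoriev~\cite{grigoriev} and Ja'Ja'~\cite{jaja} determined the rank over sufficiently large fields. Sumi, Miyazaki, and Sakata~\cite[Proposition~3.4]{sms} give an example where that formula fails over $\F_2$. Small fields were studied by Ja'Ja'~\cite{jaja80}, and pairs of forms over $\F_2$ by Mirwald and Schnorr~\cite{ms} and in Mirwald's thesis~\cite{mirwald}. We have not consulted the thesis, and claim no novelty for the case $q=2$ of Theorem~\ref{thm:pencil}.

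The one-block case of our rigidity property is dimension expansion. Lubotzky and Zelmanov~\cite{lz} derived dimension expanders from Kazhdan's property~(T) in characteristic zero, using orthogonal projections. Dvir and Shpilka~\cite{ds} observed that the leading coordinates of a subspace reduce dimension expansion over any field to expansion by monotone maps, and Bourgain and Yehudayoff~\cite{by} constructed such maps. We use both property~(T) and leading coordinates, but replace the single order of~\cite{ds,by} by a sphere of orders. Our passage from one block to many is a convexity argument in the spirit of Forster's rescaling~\cite{forster}.

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $K$ is a field and $[E]=\{1,\dots,E\}$. We write $\rk$ for matrix rank. The distance between two subspaces of a finite-dimensional space is
\[
\dist(V,V')=\dim(V+V')-\dim(V\cap V').
\]

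\subsection{Tensor Rank}

A \emph{summand} is a nonzero tensor $a\otimes b\otimes c\in V_A\otimes V_B\otimes V_C$. The rank $R(T)$ is the least number of summands over $K$ with sum $T$. If $\dim V_A=k$, we say that $T$ has $k$ slices. We use the following form of the substitution method, in any of the three positions.

\begin{fact}[{Hopcroft and Kerr~\cite{hk}; see~\cite[Lemma~9]{shitov}}]
\label{fact:sub}
Let $S_1,\dots,S_r\in V_A\otimes V_B$ be linearly independent and of rank one, with span $U$. Let $T_0\in V_A\otimes V_B\otimes V_C$. Then in $V_A\otimes V_B\otimes(V_C\oplus K^r)$,
\[
R\Bigl(T_0+\sum_{i=1}^r S_i\otimes e_i\Bigr)=r+\min\{R(T'):T'\in T_0+U\otimes V_C\}.
\]
\end{fact}

\subsection{Flips and Generalized Flips}

A \emph{group} is a finite multiset of summands. A \emph{scheme} is a group whose sum is a matrix multiplication tensor.

\begin{definition}[Flip]
A flip in the first position replaces $a\otimes b\otimes c$ and $a\otimes b'\otimes c'$ by $a\otimes b\otimes(c+c')$ and $a\otimes(b'-b)\otimes c'$, and discards any zero term. The three positions may be permuted.
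\end{definition}

\begin{definition}[Width]
The width of a group is the dimension of the span of its first factors. A generalized flip of width $k$ replaces a group of width at most $k$ by another group with the same sum.
\end{definition}

If a group has sum $T$, an optimal generalized flip leaves $R(T)$ summands. Their first factors can be taken in the original span, by projecting onto it.

\section{Rigidity Proof}
\label{sec:rigidity}

This section constructs a bounded number of tests that force a subspace to be close to a coordinate subspace of a prescribed form.

\begin{theorem}[Rigidity over every field]
\label{thm:rigid}
There are absolute constants $d$ and $C$ with the following property. Given $E\ge1$, one can compute in time polynomial in $E$ a nonempty set $O$ and a family $\mathcal G$ of at most $d$ square $0/1$ matrices indexed by $\Omega=[E]\times O$, such that the following hold over every field $K$.
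\begin{enumerate}
\item For each $S\subseteq[E]$, the coordinate subspace $K^{S\times O}$ is invariant under $\mathcal G$.
\item If a subspace $V\subseteq K^\Omega$ satisfies
\begin{equation}\label{eq:almost}
\dim\Bigl(V+\sum_{g\in\mathcal G}gV\Bigr)\le\dim V+\delta,
\end{equation}
then $\dist(V,K^{S\times O})\le C\delta$ for some $S\subseteq[E]$.
\end{enumerate}
\end{theorem}

Let $\Gamma=\mathrm{SO}_5(\Z[1/5])$ be the group of rotations of $\R^5$ with entries in $\Z[1/5]$. We rely on the following theorem about it.

\begin{fact}[{Margulis~\cite{margulis}; see~\cite[Section~6.4]{bhv}}]
\label{fact:T}
The group $\Gamma$ is dense in $\mathrm{SO}_5(\R)$ and has property~(T). Thus it has a finite generating set $\Sigma$ and a constant $\eta>0$ such that every vector $f$ in every unitary representation of $\Gamma$ satisfies
\[
\sum_{\gamma\in\Sigma}\|\gamma f-f\|^2\ge\eta\,\|f-\bar f\|^2,
\]
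where $\bar f$ is the orthogonal projection of $f$ onto the invariant vectors.
\end{fact}

\subsection{The Construction}

Let $p$ be the least prime greater than $\max(2E,5)$. The group $\Gamma$ acts on $\F_p^5$ by reduction modulo $p$. Let $O$ be the orbit of $(1,0,0,0,0)$, and put $s=|O|\le p^5$. Every $x\in eO$ has $\langle x,x\rangle=e^2$, so the orbits
\[
\Omega_e=eO,\qquad e\in[E],
\]
are disjoint. We call them \emph{blocks} and identify their union with $\Omega$.

For $x\in\Omega$, let $\tilde x\in\{0,\dots,p-1\}^5$ be its integer lift. For $\gamma\in\Sigma$, define the \emph{carry} $c_\gamma(x)$ by
\begin{equation}\label{eq:carry}
\widetilde{\gamma x}=\gamma\tilde x+p\,c_\gamma(x).
\end{equation}
Let $5^k$ be a common denominator for the matrices in $\Sigma$. Then $c_\gamma(x)$ lies in $5^{-k}\Z^5$ and has length at most $2\sqrt5$. So the number of possible carries is bounded independently of $p$. We call the level sets of $c_\gamma$ the \emph{pieces} of $\gamma$.

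For each $\gamma\in\Sigma$ and each of its pieces, put two matrices in $\mathcal G$: the coordinate projection $P$ onto the piece, and the product $\gamma P$. Here $\gamma$ acts on $K^\Omega$ by permuting coordinates. The size of $\mathcal G$ is bounded by an absolute constant $d$. Part~1 of the theorem and the running time are immediate.

\subsection{Leading Sets}

For the rest of the section, fix $V$ satisfying~\eqref{eq:almost}. Call $I\subseteq\Omega$ a \emph{base} if the projection $V\to K^I$ is bijective. These are the bases of the matroid formed by the coordinate functionals on $V$.

Suppose the coordinates are given distinct real weights. For a subspace $V'$, let $\lead(V')$ be the set of coordinates that occur as the heaviest nonzero coordinate of a vector in $V'$. Gaussian elimination shows that $|\lead(V')|=\dim V'$, and clearly $V'\subseteq V$ implies $\lead(V')\subseteq\lead(V)$. A coordinate belongs to $\lead(V)$ exactly when its functional on $V$ is outside the span of the heavier ones. So $\lead(V)$ is the greedy base, which is the unique base of maximum weight.

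For $w$ in the unit sphere $\mathbb S\subset\R^5$ and $\theta\in\R^E$, give $x\in\Omega_e$ the weight
\[
h_{w,\theta}(x)=\langle w,\tilde x\rangle+\theta_e.
\]
For fixed $\theta$, these weights are distinct for almost every $w$, because the lifts are distinct. Let $I(w,\theta)$ be the resulting leading set of $V$, and define
\[
m_e(\theta)=\mathbb E_w\,|I(w,\theta)\cap\Omega_e|,
\]
where $w$ is uniform on $\mathbb S$. The parameters $w$ and $\theta$ are used only in the analysis.

\begin{lemma}
\label{lem:integral}
For every $\theta\in\R^E$,
\[
\sum_{e}m_e(\theta)\bigl(1-m_e(\theta)/s\bigr)\le C_1\delta,
\qquad\text{where } C_1=2d|\Sigma|/\eta.
\]
\end{lemma}

\begin{proof}
The subspace $V^\circ=\{v\in V: gv\in V\text{ for all }g\in\mathcal G\}$ has codimension at most $d\delta$ in $V$. Fix $\gamma\in\Sigma$, and let $P$ range over the projections onto its pieces. Both $PV^\circ$ and $\gamma PV^\circ$ lie in $V$. Since $V^\circ\subseteq\bigoplus_P PV^\circ$, we have
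\[
\sum_P\dim PV^\circ\ge\dim V-d\delta.
\]
The matrix $\gamma$ is orthogonal and preserves each block, so~\eqref{eq:carry} gives
\[
h_{\gamma w,\theta}(\gamma x)=h_{w,\theta}(x)+p\,\langle\gamma w,c_\gamma(x)\rangle.
\]
The last term is constant on each piece. On a piece, therefore, $\gamma$ carries the order defined by $(w,\theta)$ to the order defined by $(\gamma w,\theta)$.

It follows that the leading sets of the spaces $PV^\circ$ for $(w,\theta)$ are disjoint subsets of $I(w,\theta)$, and that $\gamma$ maps them into $I(\gamma w,\theta)$. Hence, for almost every $w$,
\begin{equation}\label{eq:equivariant}
|\gamma I(w,\theta)\,\triangle\,I(\gamma w,\theta)|\le 2d\delta.
\end{equation}

Let $\Gamma$ act diagonally on $\Omega\times\mathbb S$, with counting measure on $\Omega$ and the uniform probability measure on $\mathbb S$. Let $f\in L^2(\Omega\times\mathbb S)$ be the indicator of $\{(x,w):x\in I(w,\theta)\}$. By~\eqref{eq:equivariant}, $\|\gamma f-f\|^2\le2d\delta$ for all $\gamma\in\Sigma$.

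We next identify the invariant functions. The kernel of reduction modulo $p$ fixes $\Omega$ pointwise and has finite index in $\Gamma$. Its closure is a closed subgroup of finite index in the connected group $\mathrm{SO}_5(\R)$, so it is the whole group. An invariant function is thus independent of $w$, and hence constant on each $\Omega_e\times\mathbb S$.

So $\bar f$ equals $m_e(\theta)/s$ on $\Omega_e\times\mathbb S$, and $\|f-\bar f\|^2$ is the sum in the statement. Fact~\ref{fact:T} completes the proof.
\end{proof}

The lemma shows that a typical leading set is close to a union of blocks. This alone does not put $V$ close to a coordinate subspace, for which we must control every base. The offsets $\theta$ give that control.

\begin{lemma}
\label{lem:midpoint}
Let $I$ and $I'$ be any two bases, and put $z_e=\frac12(|I\cap\Omega_e|+|I'\cap\Omega_e|)$. Then
\[
\sum_e\min(z_e,s-z_e)\le2C_1\delta.
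\]
\end{lemma}

\begin{proof}
Define
\[
\Phi(\theta)=\mathbb E_w\max_{J\text{ a base}}\ \sum_{x\in J}h_{w,\theta}(x)\;-\;\langle z,\theta\rangle.
\]
The maximum is at least the average of the weights of $I$ and $I'$. Since $\mathbb E_w\langle w,\tilde x\rangle=0$, this gives $\Phi\ge0$.

The maximum is uniformly Lipschitz in $\theta$, and for each $\theta$ the maximizing base is unique for almost every $w$. By dominated convergence, $\Phi$ is differentiable and $\nabla\Phi(\theta)=m(\theta)-z$.

For $t>0$, let $\theta_t$ minimize $\Phi(\theta)+t\|\theta\|^2$. Then $t\|\theta_t\|^2\le\Phi(0)$, and
\[
\|m(\theta_t)-z\|=2t\|\theta_t\|\le2\sqrt{t\,\Phi(0)}.
\]
Apply Lemma~\ref{lem:integral} to $\theta_t$ and let $t\to0$. This yields $\sum_e z_e(1-z_e/s)\le C_1\delta$. Finally, $z_e(1-z_e/s)\ge\frac12\min(z_e,s-z_e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Fix a base $I$. Let $S=\{e:|I\cap\Omega_e|>s/2\}$ and $\Omega_S=S\times O$. Lemma~\ref{lem:midpoint} with $I'=I$ gives $|I\triangle\Omega_S|\le2C_1\delta$.

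For any base $I'$, the numbers $|I\cap\Omega_e|$ and $|I'\cap\Omega_e|$ lie in $[0,s]$ and have mean $z_e$. They therefore differ by at most $2\min(z_e,s-z_e)$. Since $|I'\triangle\Omega_S|$ depends only on the numbers $|I'\cap\Omega_e|$, the lemma gives
\[
|I'\triangle\Omega_S|\le 6C_1\delta.
\]
Choose $I'$ with as many elements outside $\Omega_S$ as possible. Then $|I'\setminus\Omega_S|$ is the rank of the projection $V\to K^{\Omega\setminus\Omega_S}$, so $|I'\cap\Omega_S|=\dim(V\cap K^{\Omega_S})$. Consequently $\dist(V,K^{\Omega_S})=|I'\triangle\Omega_S|\le6C_1\delta$.
\end{proof}

\section{Hardness Proof}
\label{sec:hardness}

\begin{theorem}[Three slices are hard to approximate]
\label{thm:main}
There is an absolute constant $\varepsilon>0$ such that the following problem is NP-hard for every field $K$. Given a $3\times n\times n$ tensor $T$ with entries in the prime field of $K$, and an integer $r$, distinguish $R(T)\le r$ from $R(T)>(1+\varepsilon)r$.
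\end{theorem}

The reduction is deterministic, and all implied constants below are independent of $K$. We start from the PCP theorem in the following form.

\begin{fact}[\cite{almss,feige}]
\label{fact:pcp}
There is a constant $c_0>0$ for which the following problem is NP-hard. Given a 3CNF formula with $m$ clauses, in which each variable occurs at most five times, distinguish the case that it is satisfiable from the case that every assignment falsifies at least $c_0m$ clauses.
\end{fact}

We pass from formulas to invariant subspaces, then to a covering problem, and then to tensors.

\subsection{From Formulas to Subspaces}

Fix a formula as in Fact~\ref{fact:pcp}, with no unused variables. Its \emph{nodes} are its variables and its clauses, and their number $\nu$ is at most $4m$. A variable has two \emph{labels}, its two literals. A clause has one label for each of its literals. Labels of different nodes are regarded as distinct.

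Let $E\le3\nu$ be the number of labels, and take $O$, $s=|O|$, and $\mathcal G$ from Theorem~\ref{thm:rigid}. Put $\rho=\nu s$. Define two linear maps by their effect on basis vectors.
\begin{itemize}
\item The map $\pi:K^\Omega\to K^\rho$ sends $(\text{label},o)$ to $(\text{its node},o)$.
\item The map $H:K^\Omega\to K^\Omega$ sends $(\text{clause label},o)$ to $(\text{its literal},o)$, where the literal is viewed as a label of its variable. It sends $(\text{variable label},o)$ to zero.
\end{itemize}
Let $\mathcal H=\mathcal G\cup\{\mathrm{id},H\}$, a family of at most $d+2$ matrices.

\begin{lemma}
\label{lem:formula}
If the formula is satisfiable, there is an $\mathcal H$-invariant subspace $V$ that $\pi$ maps bijectively onto $K^\rho$. Conversely, suppose that a subspace $V$ satisfies
\begin{equation}\label{eq:subspace}
\dim\pi V\ge\rho-\delta,\qquad \dim\sum_{M\in\mathcal H}MV\le\rho+\delta.
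\end{equation}
Then some assignment falsifies only $O(\delta/s)$ clauses.
\end{lemma}

\begin{proof}
Given a satisfying assignment, let $S$ consist of the true label of each variable and one true label of each clause. Take $V=K^{S\times O}$.

For the converse, $\dim V\ge\rho-\delta$, so~\eqref{eq:almost} holds with $2\delta$ in place of $\delta$. By Theorem~\ref{thm:rigid}, $V$ is within distance $O(\delta)$ of some $K^{S\times O}$. This coordinate subspace then satisfies~\eqref{eq:subspace} with $O(\delta)$ in place of $\delta$.

Let $S^+$ consist of $S$ and the variable labels to which $H$ sends the clause labels in $S$. The first inequality says that $S$ contains a label of all but $O(\delta/s)$ nodes. The second says that $|S^+|\le\nu+O(\delta/s)$. Hence only $O(\delta/s)$ variables have both labels in $S^+$.

For each variable with exactly one label in $S^+$, make that literal true. Assign the other variables arbitrarily. A clause is satisfied unless it has no label in $S$ or contains a variable with both labels in $S^+$. Each variable occurs at most five times, so there are $O(\delta/s)$ such clauses.
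\end{proof}

\subsection{From Subspaces to Covers}

\begin{definition}[Covering instance]
A covering instance with $h$ targets consists of spaces $L_1,\dots,L_h$, subspaces $\tau_j\subseteq L_j$, a subspace $L\subseteq\bigoplus_jL_j$, and a linear surjection $\kappa:L\to K^\ell$. Its size is $\sum_j\dim L_j$. For a subspace $Y\subseteq L$, let $Y_j$ denote its projection to $L_j$.

We call $Y$ an \emph{exact cover} if $\kappa$ maps it bijectively onto $K^\ell$ and $\tau_j\subseteq Y_j$ for all $j$. We call it a \emph{$\delta$-cover} if $\dim Y\le\ell+\delta$ and each $\tau_j\cap Y_j$ has codimension at most $\delta$ in $\tau_j$.
\end{definition}

\begin{lemma}
\label{lem:cover}
From $\pi$ and $\mathcal H$ one can compute in polynomial time a covering instance of size $O(\rho)$, with at most $d+4$ targets, that has the following properties. If the formula is satisfiable, there is an exact cover. If there is a $\delta$-cover, then some $V$ satisfies~\eqref{eq:subspace} with $O(\delta)$ in place of $\delta$.
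\end{lemma}

\begin{proof}
Let $L$ be the space of quadruples $(u,u',c,c')\in K^\Omega\oplus K^\Omega\oplus K^\rho\oplus K^\rho$. Put $\kappa=(c,c')$, so that $\ell=2\rho$. The targets are indexed by $\alpha$, $\beta$, and the matrices $M\in\mathcal H$:
\[
\begin{array}{c|l|l}
j&\text{image of $(u,u',c,c')$ in }L_j&\tau_j\\ \hline
\alpha&(c,c',u)&\{(0,v,0):v\in K^\rho\}\\
\beta&(c,c',u',\pi u)&\{(v,0,0,v):v\in K^\rho\}\\
M&(c,\,Mu-u')&\{(v,0):v\in K^\rho\}
\end{array}
\]
The first two maps are jointly injective, so the table embeds $L$ in $\bigoplus_jL_j$.

Suppose the formula is satisfiable. Take $V$ from Lemma~\ref{lem:formula}, and let $\iota:K^\rho\to V$ be the inverse of $\pi|_V$. Then $Y=\{(\iota c,\iota c',c,c')\}$ is an exact cover. Indeed, the three kinds of target are reached by setting $c=0$, $c'=0$, and $c'=\pi M\iota c$, respectively.

Now let $Y$ be a $\delta$-cover, and regard $u,u',c,c'$ as linear maps on $Y$. Let $Y^j\subseteq Y$ be the preimage of $\tau_j$. Its image in $\tau_j$ has dimension at least $\rho-\delta$. Put $V=u(Y)$ and $V'=u'(Y)$. Since $u$ vanishes on $Y^\alpha$ and $u'$ vanishes on $Y^\beta$, both $V$ and $V'$ have dimension at most $\rho+2\delta$. The target $\beta$ also shows that $\dim\pi V\ge\rho-\delta$.

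The map $\pi u-c$ vanishes on $Y^\alpha+Y^\beta$. Applying $\kappa$ shows that this sum has dimension at least $2\rho-2\delta$. So $\pi u-c$ has rank at most $3\delta$ on $Y$. As $\dim c(Y^M)\ge\rho-\delta$, it follows that $\dim u(Y^M)\ge\rho-4\delta$.

Thus $u(Y^M)$ has codimension at most $6\delta$ in $V$, and $M$ maps it into $V'$. Therefore $\dim\sum_MMV\le\rho+2\delta+6|\mathcal H|\delta$.
\end{proof}

\subsection{From Covers to Tensors}

Let $V_A$ be the three-dimensional space with basis $\mathbf 1,\mathbf x,\mathbf y$. Suppose that $x$ and $y$ are idempotent operators on a space $N$. We let $V_A$ act on $N$ by sending the basis to $\mathrm{id},x,y$.

\begin{lemma}
\label{lem:completion}
Let $B$ be a space with subspaces $B_a$ indexed by finitely many $a\in V_A$, and let $X\in B\otimes N$. Put $\mathcal F=\sum_aB_a\otimes aN$. From these data one can compute in polynomial time a three-slice tensor $T$ and an integer $r_0$ such that
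\[
R(T)=r_0+\min\{\rk X':X'\in X+\mathcal F\}.
\]
Both $r_0$ and the dimensions of $T$ are $O(\dim B+\dim N)$.
\end{lemma}

\begin{proof}
Let $U=\sum_a a\otimes B_a\subseteq V_A\otimes B$, and let $W$ be the kernel of the action $V_A\otimes N\to N$. The space $U$ has a basis of rank-one elements. So does $W$: take $(\mathbf x-\lambda\mathbf 1)\otimes v$ for each vector $v$, of eigenvalue $\lambda$, in an eigenbasis of $x$, and do the same for $y$. This gives $2\dim N=\dim W$ independent elements.

Start with $\mathbf 1\otimes X$. Adjoin the basis of $U$ as new slices in the third position, and the basis of $W$ as new slices in the second position. Call the result $T$, and put $r_0=\dim U+\dim W$.

Apply Fact~\ref{fact:sub} in the third position and then in the second. The first application does not alter the slices coming from $W$, because $U\subseteq V_A\otimes B$. We find that $R(T)-r_0$ is the least rank in the coset
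\[
\mathbf 1\otimes X+U\otimes N+W\otimes B\ \subseteq\ V_A\otimes B\otimes N,
\]
where the factors of $W\otimes B$ are reordered. This coset is the full preimage of $X+\mathcal F$ under the map $a\otimes b\otimes v\mapsto b\otimes av$. That map does not increase rank. Conversely, each matrix $X'$ has the preimage $\mathbf 1\otimes X'$, whose rank is $\rk X'$.
\end{proof}

The next construction uses only five subspaces $B_a$, so it is available over $\F_2$. The targets are kept apart by coprime polynomials.

\begin{lemma}
\label{lem:tensor}
Fix $h$. Given a covering instance of size $D$ with $h$ targets, defined over the prime field, one can compute in polynomial time a $3\times O(D)\times O(D)$ tensor $T$ over the prime field and an integer $r=O(D)$ such that:
\begin{enumerate}
\item if there is an exact cover, then $R(T)\le r$;
\item if $R(T)\le r+\delta$ with $\delta\ge0$, then there is a $4(h+1)\delta$-cover.
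\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Two idempotents.}
For $j\in[h]$, fix a polynomial $f_j(t)$ of degree $j+1$ that is irreducible over the prime field. Put $\Lambda_j=K[t]/(f_j)$ and $\Lambda=K[t]/(f_1\cdots f_h)=\prod_j\Lambda_j$. Both $t$ and $1-t$ are units of $\Lambda$. The matrices
\[
x=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
y=\begin{pmatrix}t&t\\1-t&1-t\end{pmatrix}
\]
are idempotent, and $x-y$ is invertible because its determinant is $t-1$. They generate $\Lambda^{2\times2}$ as a $K$-algebra, since
\[
x=E_{11},\quad xyx=tE_{11},\quad xy(1-x)=tE_{12},\quad (1-x)yx=(1-t)E_{21}.
\]
With $k_j=\dim\tau_j$, define a right and a left $\Lambda^{2\times2}$-module by
\[
\bar B=\bigoplus_jL_j\otimes\Lambda_j^{1\times2},\qquad
N_0=\bigoplus_j\Lambda_j^{2\times1}\otimes K^{k_j}.
\]
Multiplying rows by columns gives a surjection
\[
\mu:\bar B\otimes N_0\longrightarrow\bigoplus_jL_j\otimes\Lambda_j\otimes K^{k_j},
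\]
which identifies the right side with the tensor product of the two modules over $\Lambda^{2\times2}$. Since $x$ and $y$ generate that algebra, $\ker\mu$ is spanned by the elements $bx\otimes v-b\otimes xv$ and $by\otimes v-b\otimes yv$. Write $\bar B_a=\{b\in\bar B:ba=0\}$. Decomposing $b$ and $v$ into eigenvectors gives
\begin{equation}\label{eq:kernel}
\ker\mu=\sum_{a\in\{x,\,y,\,1-x,\,1-y\}}\bar B_a\otimes aN_0.
\end{equation}
The sums $\bar B_x+\bar B_y=\bar B(1-x)+\bar B(1-y)$ and $\bar B_{1-x}+\bar B_{1-y}=\bar Bx+\bar By$ both contain $\bar B(x-y)$, so both equal $\bar B$.

\emph{The completion problem.}
Embed $L$ in $\bar B$ by tensoring each component with the row $(1,0)$. Choose a right inverse $\sigma:K^\ell\to L$ of $\kappa$, and put
\[
B=(\bar B\oplus\bar B\oplus K^\ell)\big/\{(b,-b,0):b\in\ker\kappa\}.
\]
Write $[b,b',c]$ for a class in $B$. Define a surjection $\varphi:B\to\bar B$ by $\varphi[b,b',c]=b+b'+\sigma c$. The five subspaces are
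\[
\begin{gathered}
B_{\mathbf x}=[\bar B_x,0,0],\qquad B_{\mathbf y}=[\bar B_y,0,0],\qquad B_{\mathbf x-\mathbf y}=\ker\varphi,\\
B_{\mathbf 1-\mathbf x}=[0,\bar B_{1-x},0],\qquad B_{\mathbf 1-\mathbf y}=[0,\bar B_{1-y},0].
\end{gathered}
\]
Let $N=N_0\oplus N_1\oplus N_2$ with $N_1=N_2=K^\ell$. Let $x$ and $y$ both act as $1$ on $N_1$ and as $0$ on $N_2$. Then $x-y$ is invertible on $N_0$ and zero on $N_1\oplus N_2$. Put $\psi=\mu\circ(\varphi\otimes\mathrm{id})$, a surjection defined on $B\otimes N_0$. By~\eqref{eq:kernel} and the sentence after it, the space $\mathcal F$ of Lemma~\ref{lem:completion} is
\begin{equation}\label{eq:free}
\mathcal F=\ker\psi\ \oplus\ \bigl([\bar B,0,0]\otimes N_1\bigr)\ \oplus\ \bigl([0,\bar B,0]\otimes N_2\bigr).
\end{equation}

Let $G_j\in L_j\otimes K^{k_j}$ be a matrix whose columns are a basis of $\tau_j$, viewed over $\Lambda_j$. Choose $X_0\in B\otimes N_0$ with $\psi(X_0)=(G_j)_j$. Let $X_1\in B\otimes N_1$ and $X_2\in B\otimes N_2$ both be $\sum_{i\le\ell}[0,0,e_i]\otimes e_i$. Apply Lemma~\ref{lem:completion} to $X=X_0+X_1+X_2$, and put $r=r_0+\ell$. All of these choices can be made over the prime field.

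\emph{Proof of (1).}
Let $Y$ be an exact cover, with basis $y_1,\dots,y_\ell$ such that $\kappa y_i=e_i$. Put
\[
b_i=[y_i-\sigma e_i,0,e_i]=[0,y_i-\sigma e_i,e_i],
\]
so that $\varphi b_i=y_i$. Since $\tau_j\subseteq Y_j$, there are $g_{ij}\in K^{k_j}$ with $G_j=\sum_i(y_i)_j\otimes g_{ij}$. Put
\[
v_i=\Bigl(\sum_j(1,0)^{\mathsf T}\otimes g_{ij},\ e_i,\ e_i\Bigr)\in N.
\]
By~\eqref{eq:free}, the matrix $\sum_ib_i\otimes v_i$ lies in $X+\mathcal F$. Its rank is at most $\ell$.

\emph{Proof of (2).}
Let $X'\in X+\mathcal F$ have rank at most $\ell+\delta$, and let $Z\subseteq B$ be its column space. By~\eqref{eq:free}, for every $c\in K^\ell$ the space $Z$ contains a vector $[b,0,c]$ and a vector $[0,b',c]$. So $Z$ meets each of $[\bar B,0,K^\ell]$ and $[0,\bar B,K^\ell]$ in codimension at most $\delta$ in $Z$.

Let $Z^\circ$ be the intersection of $Z$ with both spaces. It has codimension at most $2\delta$ in $Z$. The intersection of the two spaces is $[\ker\kappa,0,K^\ell]$, which $\varphi$ maps into $L$. Hence $Y=\varphi(Z^\circ)$ is a subspace of $L$ of dimension at most $\ell+\delta$.

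Write the $N_0$-component of $X'$ as $\sum_ib_i\otimes v_i$, where all but at most $2\delta$ of the $b_i$ lie in $Z^\circ$. Its image under $\psi$ is $(G_j)_j$. Take the $j$th component, and apply a $K$-linear map $\Lambda_j\to K$ that sends $1$ to $1$. This expresses $G_j$ as a sum of matrices over $K$, one for each $i$.

If $b_i\in Z^\circ$, the columns of the $i$th matrix lie in $Y_j$. Otherwise its rank is at most $\dim_K\Lambda_j^{1\times2}\le2(h+1)$. Thus $\tau_j\cap Y_j$ has codimension at most $4(h+1)\delta$ in $\tau_j$.
\end{proof}

It remains to put the three steps together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:cover} and~\ref{lem:tensor} to the formula, and pad $T$ with zeros to the format $3\times n\times n$. The number of targets is bounded by an absolute constant. The construction therefore takes polynomial time, and $r=O(\rho)=O(ms)$.

If the formula is satisfiable, then $R(T)\le r$. If $R(T)\le(1+\varepsilon)r$, then Lemmas~\ref{lem:tensor}, \ref{lem:cover}, and~\ref{lem:formula} give an assignment that falsifies $O(\varepsilon r/s)=O(\varepsilon m)$ clauses. For a sufficiently small absolute constant $\varepsilon$, this is fewer than $c_0m$. The theorem follows from Fact~\ref{fact:pcp}.
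\end{proof}

\begin{corollary}
Suppose we are given a matrix multiplication scheme over $\F_2$ and a three-dimensional space of matrices, and consider the summands whose first factor lies in that space. It is NP-hard to approximate, within a factor $1+\varepsilon$, the least number of summands that can replace them.
\end{corollary}

\begin{proof}
Embed the hard tensor $T$ in a sufficiently large matrix format, sending $V_A$ to a space of matrices that all have an even number of ones. Decompose $T$ entry by entry. For each resulting summand $a\otimes b\otimes c$, add to the standard scheme the three summands
\[
a\otimes b\otimes c,\qquad (a+E_{11})\otimes b\otimes c,\qquad E_{11}\otimes b\otimes c.
\]
They sum to zero, so the result is a scheme. Its summands with first factor in $V_A$ sum to $T$.
\end{proof}

\section{Generalized Flips of Width Two}
\label{sec:two}

\subsection{Ordinary Flips Reach an Optimum}

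\begin{theorem}[Flips suffice at width two over $\F_2$]
\label{thm:flips}
Consider a group of $N$ summands over $\F_2$, of width at most two and with sum $T$. At most $5N^2$ flips turn it into a group of $R(T)$ summands.
\end{theorem}

The proof moves toward a fixed optimal group by steps of rank one. The following exchange property supplies the steps.

\begin{lemma}
\label{lem:exchange}
Suppose that $\rk(X_1-Z)+\rk(X_2-Z)<\rk X_1+\rk X_2$. Possibly after swapping $X_1$ and $X_2$, there is a rank-one matrix $z=bc^{\mathsf T}$ such that
\[
\rk(Z-z)<\rk Z,\qquad \rk(X_1-z)<\rk X_1,
\]
and either $b$ is in the column space of $X_2$ or $c^{\mathsf T}$ is in its row space.
\end{lemma}

\begin{proof}
Factor $Z=UW$ with inner dimension $\rho=\rk Z$. Define subspaces of $K^\rho$ by
\[
P_i=\{u:Uu\text{ is in the column space of }X_i\},\qquad
Q_i=\{U^{\mathsf T}y:y^{\mathsf T}(X_i-Z)=0\}.
\]
We have $\dim P_i=\rk X_i+\rho-\rk[X_i\ U]$ and $\dim Q_i=\rk[X_i\ U]-\rk(X_i-Z)$. By hypothesis, the four dimensions add up to more than $2\rho$. So one of
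\[
\dim(P_1\cap P_2)+\dim(Q_1+Q_2),\qquad \dim(P_1+P_2)+\dim(Q_1\cap Q_2)
\]
exceeds $\rho$, and the two subspaces in that expression are not orthogonal. After a possible swap, we obtain $u\in P_1$ and $w\in Q_1$ with $w^{\mathsf T}u=1$, such that also $u\in P_2$ or $w\in Q_2$.

Put $b=Uu$ and $c^{\mathsf T}=w^{\mathsf T}W$. Then $Z-z=U(I-uw^{\mathsf T})W$ has rank $\rho-1$. Whenever $w=U^{\mathsf T}y$ with $y^{\mathsf T}(X_i-Z)=0$, we have $c^{\mathsf T}=y^{\mathsf T}X_i$ and $y^{\mathsf T}b=1$. Together with the definition of $P_2$, this proves the claim about $X_2$.

For $i=1$ it gives a vector $y$ that annihilates the columns of $X_1-z$ but not those of $X_1$. Since $b$ lies in the column space of $X_1$, the column space of $X_1-z$ is a proper subspace of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flips}]
The first factors lie among three vectors $a_1,a_2,a_3$ that span a plane and sum to zero. (If $\dim V_A=1$, the next paragraph is the whole proof.) Sort the summands into three classes accordingly, and write $T=\sum_ia_i\otimes X_i$, where $X_i$ is the sum of the matrices $b\otimes c$ in class $i$.

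Within a class, a flip can add the second factor of one summand to that of another, or do the same with third factors. If the second or third factors of a class are dependent, at most $N$ such flips delete a summand. We make these deletions whenever possible, at a total cost of at most $N^2$ flips. Thus class $i$ may always be assumed to have $k_i=\rk X_i$ summands.

Fix an optimal group with first factors in the same plane. Its three matrices are $X_i-Z$ for a common matrix $Z$, because $a_1+a_2+a_3=0$ is the only relation among the $a_i$. Initially $\rk Z\le\rk X_1+\rk(X_1-Z)\le2N$.

Suppose the current group is not optimal. Then $\sum_i\rk(X_i-Z)<\sum_i\rk X_i$, so some pair of classes satisfies the hypothesis of Lemma~\ref{lem:exchange}. Number them as in its conclusion. By symmetry, assume that $b$ lies in the column space of $X_2$.

At most $k_1-1$ flips make $b$ the second factor of a summand $a_1\otimes b\otimes c_1$. Since $\rk(X_1-z)<\rk X_1$, the vector $c_1+c$ is a sum of other third factors in class~1. At most $k_1-1$ further flips therefore change this summand to $a_1\otimes b\otimes c$. Likewise, at most $k_2-1$ flips produce a summand $a_2\otimes b\otimes c_2$. Now flip these two summands in the second position, obtaining
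\[
a_3\otimes b\otimes c,\qquad a_2\otimes b\otimes(c_2+c).
\]
The effect is to add $z$ to all three matrices $X_i$, so $Z$ becomes $Z-z$.

This round takes at most $2N$ flips and lowers $\rk Z$. The group is therefore optimal after at most $2N$ rounds, and the total number of flips is at most $4N^2+N^2$.
\end{proof}

\begin{observation}
Neither restriction can be dropped. If $|K|\ge3$, take the summands $v\otimes v\otimes v$ for four pairwise nonproportional $v\in K^2$. No flip applies, although every $2\times2\times2$ tensor has rank at most three. Over $\F_2$, take $v\otimes v\otimes v$ for the seven nonzero $v\in\F_2^3$. Again no flip applies, although the sum equals that of the six tensors $e_i\otimes e_j\otimes e_k$ with $i,j,k$ distinct.
\end{observation}

\subsection{The Value of the Optimum}

View a two-slice tensor over $\F_q$ as a pencil $T=xT_1+yT_2$, where $x$ and $y$ are now indeterminates. Apart from zero rows and columns, its Kronecker form~\cite[Chapter~19]{bcs} has two kinds of block. A \emph{singular} block has format $k\times(k+1)$ or $(k+1)\times k$, with $k\ge1$. A \emph{regular} block is square and corresponds to an elementary divisor $f^j$, where $f$ is an irreducible binary form. We say that it \emph{belongs to} $f$.

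The \emph{size} of a block is its larger dimension, and $n(T)$ is the sum of the sizes. A block is \emph{small} if it is regular of size one or singular of size at most $q+1$. Let $\delta(T)$ be the largest number of regular blocks of size at least two that belong to the same $f$.

\begin{theorem}[Rank of a pencil over a finite field]
\label{thm:pencil}
Let $T$ be a pencil over $\F_q$. Write $T=T_{\mathrm s}\oplus T'$, where $T_{\mathrm s}$ consists of the small blocks. Then
\[
R(T)=n(T_{\mathrm s})+\max\Bigl\{\,n(T')+\delta(T'),\ \Bigl\lceil\frac1q\sum_{\lambda\in\mathbb P^1(\F_q)}\rk T'(\lambda)\Bigr\rceil\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:pencil}. Over a fixed finite field the Kronecker form is computable in polynomial time, and hence so is $R(T)$.

\section{Conclusion}

Over $\F_2$, the difficulty of finding an optimal generalized flip changes between width two and width three. At width two the optimal number of summands has a closed form, and ordinary flips reach it in quadratically many steps without any plus transition. At width three it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, and the same holds over every other field. This is a worst-case statement about large groups. It does not rule out useful width-three moves in schemes of a fixed small format.

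\section{Future Work}

Three questions remain. First, we have not estimated $\varepsilon$, which depends on a Kazhdan constant of $\Gamma$. Decomposing each slice separately gives a $3$-approximation, and the true threshold is unknown. Second, one can ask whether a bounded number of extra summands always lets flips and plus transitions reach an optimum at width three. Third, Theorem~\ref{thm:pencil} detects reductions that may lie many flips away, and experiments would show whether this test repays its cost in a practical search.

\begin{thebibliography}{99}

\bibitem{abmr}
A.~Amparan, I.~Baraga\~na, S.~Marcaida, and A.~Roca.
Row or column completion of polynomial matrices of given degree.
\emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.

\bibitem{arai}
Y.~Arai, Y.~Ichikawa, and K.~Hukushima.
Adaptive flip graph algorithm for matrix multiplication.
In \emph{ISSAC}, pages 292--298, 2024.

\bibitem{almss}
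S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM}, 45:501--555, 1998.

\bibitem{bhv}
B.~Bekka, P.~de~la Harpe, and A.~Valette.
\emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.

\bibitem{bijl}
M.~Bl\"aser, C.~Ikenmeyer, G.~Jindal, and V.~Lysikov.
Generalized matrix completion and algebraic natural proofs.
In \emph{STOC}, 2018.

\bibitem{by}
J.~Bourgain and A.~Yehudayoff.
Expansion in $\mathrm{SL}_2(\R)$ and monotone expanders.
\emph{Geom. Funct. Anal.}, 23:1--41, 2013.

\bibitem{bcs}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{ck}
S.~Chen and M.~Kauers.
Flip graphs for polynomial multiplication, 2025. arXiv:2502.06264.

\bibitem{cjz}
M.~Christandl, A.~K. Jensen, and J.~Zuiddam.
Tensor rank is not multiplicative under the tensor product, 2017. arXiv:1705.09379.

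\bibitem{ds}
Z.~Dvir and A.~Shpilka.
Towards dimension expanders over finite fields.
\emph{Combinatorica}, 31:305--320, 2011.

\bibitem{feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{J. ACM}, 45:634--652, 1998.

\bibitem{forster}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication complexity.
\emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{grigoriev}
D.~Yu. Grigoriev.
Multiplicative complexity of a pair of bilinear forms and of the polynomial multiplication.
In \emph{MFCS}, 1978.

\bibitem{hastad}
J.~H\aa stad.
Tensor rank is NP-complete.
\emph{J. Algorithms}, 11:644--654, 1990.

\bibitem{hk}
J.~E. Hopcroft and L.~R. Kerr.
On minimizing the number of multiplications necessary for matrix multiplication.
\emph{SIAM J. Appl. Math.}, 20:30--36, 1971.

\bibitem{jaja}
J.~Ja'Ja'.
Optimal evaluation of pairs of bilinear forms.
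\emph{SIAM J. Comput.}, 8:443--462, 1979.

\bibitem{jaja80}
J.~Ja'Ja'.
Computation of bilinear forms over finite fields.
\emph{J. ACM}, 27, 1980.

\bibitem{km}
M.~Kauers and J.~Moosbauer.
Flip graphs for matrix multiplication.
In \emph{ISSAC}, pages 381--388, 2023.

\bibitem{koiran}
P.~Koiran.
An efficient uniqueness theorem for overcomplete tensor decomposition, 2024. arXiv:2404.07801.

\bibitem{koyfman}
D.~Koyfman.
Flip graphs in higher dimensions: Searching for one-step multiplication algorithms, 2026. arXiv:2612.03901.

\bibitem{lz}
A.~Lubotzky and E.~Zelmanov.
Dimension expanders.
\emph{J. Algebra}, 319:730--738, 2008.

\bibitem{margulis}
G.~A. Margulis.
Some remarks on invariant means.
\emph{Monatsh. Math.}, 90:233--235, 1980.

\bibitem{medley}
Z.~Medley, A.~Gokul, Q.~Luu, and P.~Manolios.
GPU-accelerated search for fast matrix multiplication over $\F_2$, 2026. arXiv:2609.17533.

\bibitem{mirwald}
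R.~Mirwald.
\emph{The rank of pairs of matrices over $\Z_2$ and the multiplicative complexity of pairs of Boolean quadratic forms}.
PhD thesis, Universit\"at Frankfurt, 1991.

\bibitem{ms}
R.~Mirwald and C.~P. Schnorr.
The multiplicative complexity of quadratic Boolean forms.
\emph{Theoret. Comput. Sci.}, 102:307--328, 1992.

\bibitem{ss}
M.~Schaefer and D.~\v{S}tefankovi\v{c}.
The complexity of tensor rank, 2016. arXiv:1612.04338.

\bibitem{shitov}
Y.~Shitov.
How hard is the tensor rank?, 2016. arXiv:1611.01559.

\bibitem{sms}
T.~Sumi, M.~Miyazaki, and T.~Sakata.
Rank of 3-tensors with 2 slices and Kronecker canonical forms.
\emph{Linear Algebra Appl.}, 431:1858--1868, 2009.

\bibitem{swernofsky}
J.~Swernofsky.
Tensor rank is hard to approximate.
In \emph{APPROX/RANDOM}, 2018.

\end{thebibliography}

\appendix

\section{The Rank of a Pencil}
\label{app:pencil}

We use two published results besides the Kronecker form.

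\begin{fact}[{\cite{jaja}; see~\cite[Section~19.5]{bcs} and~\cite[Remark~29]{cjz}}]
\label{fact:jaja}
If the order of a finite field is at least both dimensions of a pencil $T$, then $R(T)=n(T)+\delta(T)$.
\end{fact}

\begin{fact}[\cite{abmr}]
\label{fact:inverse}
Over any field, let $\phi_1\mid\dots\mid\phi_k$ be nonzero binary forms of total degree $qk$. Then there is a $k\times k$ matrix of forms of degree $q$ whose homogeneous invariant factors are the $\phi_i$.
\end{fact}

The second fact is the nonsingular case of the existence theorem for polynomial matrices with prescribed eigenstructure, applied after dividing by the common factor $\phi_1$.

For $\lambda\in\mathbb P^1(\F_q)$, let $\ell_\lambda$ be a linear form vanishing at $\lambda$, and put $\Pi=\prod_\lambda\ell_\lambda$. For a regular $n\times n$ pencil $S$, let $m_\lambda=n-\rk S(\lambda)$, which is the number of blocks belonging to $\ell_\lambda$. Put $\beta(S)=n-\sum_\lambda m_\lambda$. Then
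\begin{equation}\label{eq:beta}
\frac1q\sum_\lambda\rk S(\lambda)=n+\frac{\beta(S)}q.
\end{equation}

\begin{lemma}
\label{lem:regular}
A regular $n\times n$ pencil $S$ satisfies $R(S)\le n+k$, where $k=\max\{\delta(S),\lceil\beta(S)/q\rceil\}$.
\end{lemma}

\begin{proof}
A block of size one costs one summand and affects neither $\delta$ nor $\beta$. So assume that there are none, and that $k\ge1$.

We may also assume that $\beta(S)=qk$. To arrange this, enlarge a block belonging to $x$, creating one if there is none. This keeps $\delta\le k$. Each unit increase in size raises the rank by at least one, so the bound for the enlarged pencil implies the bound for $S$. Indeed, the last row of an upper triangular Jordan block is a rank-one slice supported on the last column. Removing it by Fact~\ref{fact:sub} and then deleting that column leaves the next smaller block.

Take the elementary divisors of $S$, and lower by one the exponent of each power of a linear form. The new list has total degree $qk$, and at most $k$ members belong to any one irreducible form. By Fact~\ref{fact:inverse}, it is the list of elementary divisors of a nonsingular $k\times k$ matrix $F$ of forms of degree $q$. The forms $\Pi/\ell_\lambda$ are a basis in degree $q$, so
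\[
F/\Pi=\sum_\lambda F_\lambda/\ell_\lambda
\]
with constant matrices $F_\lambda$. Each $F_\lambda$ is a nonzero multiple of $F(\lambda)$ and has rank $k-m_\lambda$.

Factor $F_\lambda=P_\lambda Q_\lambda$ with inner dimension $k+m_\lambda$ as follows. In bases where $F_\lambda=\diag(I,0)$, take
\[
P_\lambda=\begin{pmatrix}I&0&0\\0&I&0\end{pmatrix},\qquad
Q_\lambda=\begin{pmatrix}I&0\\0&0\\0&I\end{pmatrix},
\]
with inner blocks of sizes $k-m_\lambda$, $m_\lambda$, and $m_\lambda$. Let $P$ be the row of all the $P_\lambda$ and $Q$ the column of all the $Q_\lambda$. Let $D=\bigoplus_\lambda\ell_\lambda I_{k+m_\lambda}$, a diagonal pencil of size $(q+1)k+\sum_\lambda m_\lambda=n+k$. Consider
\[
\mathcal B=\begin{pmatrix}D&Q\\P&0\end{pmatrix}.
\]
We compute its Smith form in two ways over the local ring of $\mathbb P^1$ at an irreducible form $f$. Forms are dehomogenized using a linear form coprime to $f$.

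First, $P$ and $Q$ have rank $k$. Constant changes of basis, independent of $f$, make $P=(0\ I)$ and $Q=(0\ I)^{\mathsf T}$. Elimination then turns $\mathcal B$ into $I_{2k}\oplus D'$, where $D'$ is the leading $n\times n$ corner of the transformed $D$. In particular, $R(D')\le n+k$.

Second, if $f$ is not linear, then $D$ is invertible, and its Schur complement is $-PD^{-1}Q=-F/\Pi$. So $D'$, $F$, and $S$ have the same elementary divisors at $f$.

If $f=\ell_\lambda$, eliminate the other blocks of $D$. With $G=\sum_{\mu\ne\lambda}F_\mu/\ell_\mu$, what remains is
\[
\begin{pmatrix}
fI&0&0&I&0\\
0&fI&0&0&0\\
0&0&fI&0&I\\
I&0&0&-G_{11}&-G_{12}\\
0&I&0&-G_{21}&-G_{22}
\end{pmatrix}.
\]
Pivoting on the identity blocks in the last three block rows leaves, up to the order of the columns,
\[
(F_\lambda+fG)\,\diag(I,-fI).
\]
The first factor is $fF/\Pi$, a unit multiple of $F$. Its upper left block is invertible, and the Schur complement of that block carries the $m_\lambda$ elementary divisors of $F$ at $f$. The second factor multiplies this complement by $-f$, which restores the exponents of $S$.

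Thus $D'$ is regular and has the same elementary divisors as $S$. The two pencils are equivalent, so $R(S)\le n+k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
\emph{Small blocks.}
The column slices of a singular $k\times(k+1)$ block span the space of $2\times k$ Hankel matrices. If $k\le q$, any $k+1$ distinct points of $\mathbb P^1(\F_q)$ give a basis of this space consisting of rank-one matrices. By Fact~\ref{fact:sub}, followed by deletion of the rows of the block, the block adds exactly $k+1$ to the rank. The same argument applies to its transpose and to blocks of size one. Hence $R(T)=n(T_{\mathrm s})+R(T')$.

\emph{Lower bound.}
Pass to an extension of $\F_q$ of large prime degree. The relevant irreducible forms stay irreducible and the rank cannot increase, so Fact~\ref{fact:jaja} gives $R(T')\ge n(T')+\delta(T')$. Moreover, each summand over $\F_q$ vanishes at exactly one of the $q+1$ points of $\mathbb P^1(\F_q)$. Therefore $\sum_\lambda\rk T'(\lambda)\le qR(T')$.

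\emph{Upper bound.}
We complete $T'$ to a regular pencil. A singular $k\times(k+1)$ block of $T'$ has $k>q$, and its maximal minors are, up to sign, all monomials of degree $k$. For any chosen $\lambda$, we can therefore add a row of linear forms so that the determinant becomes $\Pi\,\ell_\lambda^{k-q}$. Treat transposed blocks by adding a column.

The completed block has coprime $k\times k$ minors. It thus splits into $q$ blocks of size one and one block of size at least two belonging to $\ell_\lambda$. Its rank at every point of $\mathbb P^1(\F_q)$ is still $k$.

Complete the singular blocks one at a time, always choosing a form $\ell_\lambda$ that currently has the fewest blocks of size at least two. The resulting regular pencil $S$ contains $T'$ as a submatrix, has size $n(T')$, and has the same rank as $T'$ at each point of $\mathbb P^1(\F_q)$.

If $\delta(S)=\delta(T')$, then Lemma~\ref{lem:regular} and~\eqref{eq:beta} give the required bound. Otherwise, by the choice of the forms, every $\ell_\lambda$ has at least $\delta(S)-1$ blocks of size at least two, and one of them has $\delta(S)$. Each of these blocks contributes at least one to $\beta(S)$, so $\beta(S)>q(\delta(S)-1)$. Hence $\lceil\beta(S)/q\rceil\ge\delta(S)$, and Lemma~\ref{lem:regular} and~\eqref{eq:beta} again give the bound.
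\end{proof}

\end{document}
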